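\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ns}{N^{\mathrm s}}
\newcommand{\Nm}{N^{\mathrm m}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Trace}

\begin{document}
\title{\bf A guarantee for SyncRank under the optimal tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semidefinite program (SDP) behind SyncRank is known to be tight for sub-Gaussian noise of level $\sigma\le c_0\sqrt{n/\log n}$. We determine exactly which rotation-invariant noise laws of unit variance admit this guarantee: it holds if and only if $\PP(|W_{12}|>t)=o(t^{-4}\log^3t)$, and then every $c_0<1$ is allowed. For heavier tails, of index $\alpha$, tightness is first lost at $\sigma\asymp n^{1-3/(\alpha+2)}$ when $2<\alpha<4$, and at $\sigma\asymp n^{1-3/(2\alpha)}$ when $\alpha<2$. In the first range we compute the limiting probability of tightness throughout the transition. Both thresholds are polynomially larger than the noise level at which the leading eigenvector becomes asymptotically orthogonal to the signal.
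\end{abstract}

\section{Introduction}

Ranking from pairwise comparisons asks for one ordering of $n$ items that agrees with many noisy local measurements. In match results and preference data, a few of these measurements may be wrong by far more than the typical error. A guarantee for a ranking method should say how much of this behavior the method tolerates.

SyncRank \cite{Cuc} represents the items by angles and estimates them through the relaxations of angular synchronization introduced in \cite{Sin}. Its SDP is \emph{tight} if it has a unique solution and that solution has rank one. The SDP then solves the nonconvex least-squares problem exactly. The main theorem of Rao \cite{Rao} asserts tightness for Gaussian noise when $\sigma\le c_0\sqrt{n/\log n}$, with an unspecified constant $c_0$.

We replace the Gaussian hypothesis by a tail condition that is both necessary and sufficient, and we find the thresholds for power laws that violate it. Earlier proofs need the noise to be smaller than the signal in operator norm. In our range it can be larger by a power of $n$. The SDP survives because it handles an isolated large error exactly, unless the phase of that error falls in a narrow interval. The length of this interval determines the threshold.

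\subsection{Related Works}

Bandeira, Boumal and Singer \cite{BBS} proved tightness for Gaussian noise with $\sigma\lesssim n^{1/4}$. Zhong and Boumal \cite[Theorem 5]{ZB} reached $c_0\sqrt{n/\log n}$ for sub-Gaussian noise, which need not be rotation invariant; their theorem contains the statement in \cite{Rao}. The best explicit constant we know of is due to Zhang \cite{Zha}, who allows $\sigma\le\frac13\sqrt{n/\log n}$ for Gaussian noise. Ling \cite{Lin} treats the orthogonal group. We know of no earlier tightness threshold for heavy-tailed noise.

For Wigner matrices with tail index below four, the top eigenvalues are governed by the largest entries \cite{ABP}. Lee and Yin \cite{LY} found the exact tail condition for edge universality, and Theorem~\ref{thm:main} is a statement of the same kind for tightness. Ding, Hopkins and Steurer \cite{DHS} estimate a spike under heavy-tailed noise by a different algorithm. Our question concerns the original SDP on unmodified data.

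Several tools come from these works and their neighbors. The dual certificate is from \cite{BBS} and the leave-one-out problems are from \cite{ZB}. Replacing the phase projection by a Lipschitz map is an idea of \cite{Zha}. Grothendieck's inequality was applied to random SDPs in \cite{GV}. Lemma~\ref{lem:reaction} computes an Onsager reaction term, of the kind used in the cavity analysis of synchronization in \cite{JMR}. What we add is an exact treatment of large errors as two-item blocks, a weighted norm in which the block iteration contracts, and the analysis of nearly degenerate blocks.

\section{Theorem}

\subsection{Ranking Data Model}

The ranking is encoded by $z\in\mathbb C^n$ with $|z_k|=1$, and we observe
\[
C=zz^*+\sigma W .
\]
The \textbf{noise matrix} $W$ is Hermitian with zero diagonal. Its entries above the diagonal are independent copies of a random variable $\zeta\not\equiv0$. The law of $\zeta$ does not depend on $n$ and is \textbf{rotation invariant}: $e^{it}\zeta$ has the law of $\zeta$ for every real $t$. The Gaussian model is $\zeta\sim\mathcal{CN}(0,1)$.

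The \textbf{ranking problem} is to maximize $x^*Cx$ subject to $|x_k|=1$ for all $k$. Its relaxation is
\begin{equation}\label{eq:sdp}
\text{maximize }\Tr(CX)\quad\text{subject to}\quad\diag(X)=\one,\quad X\succeq0 .
\end{equation}
Let $P_n(\sigma)$ be the probability that \eqref{eq:sdp} is tight. On that event its solution is $\hat x\hat x^*$, where $\hat x$ is the maximizer of the ranking problem, unique up to a global phase. As in the theorem of \cite{Rao}, this concerns the optimization problem; it does not say that $\hat x$ and $z$ order the items identically.

\subsection{Main result}

\begin{theorem}[Optimal Tail Condition]\label{thm:main}
Let $\E|\zeta|^2=1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\PP(|\zeta|>t)=o(t^{-4}\log^3t)$ as $t\to\infty$.
\item[(ii)] For some $c_0>0$, $P_n(\sigma)\to1$ uniformly over $0<\sigma\le c_0\sqrt{n/\log n}$.
\item[(iii)] The same holds for every $c_0\in(0,1)$.
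\end{enumerate}
\end{theorem}

In particular, a finite fourth moment is enough. For Gaussian noise and $c_0<1/\sqrt3$, the proof also gives the failure probability $O(n^{-2})$ stated in \cite{Rao}. The next result describes what happens for heavier tails.

\begin{theorem}[Thresholds for Power Laws]\label{thm:power}
Let $\PP(|\zeta|>t)\sim At^{-\alpha}$ with $A>0$ and $0<\alpha<4$, and put
\[
\sigma_\alpha=\begin{cases}n^{1-3/(\alpha+2)},&2<\alpha<4,\\ (n/\log n)^{1/4},&\alpha=2,\\ n^{1-3/(2\alpha)},&0<\alpha<2.\end{cases}
\]
\begin{enumerate}
\item[(a)] If $\sigma=o(\sigma_\alpha)$, then $P_n(\sigma)\to1$.
\item[(b)] If $2<\alpha<4$ and $\E|\zeta|^2=1$, then for every fixed $s>0$,
\[
P_n(s\sigma_\alpha)\longrightarrow\exp\left(-\frac{2^{\alpha-2}\,\Gamma(1+\frac\alpha2)}{\sqrt\pi\,\Gamma(\frac{3+\alpha}2)}\,A\,s^{\alpha+2}\right).
\]
\item[(c)] If $\alpha<2$, there is $\kappa=\kappa(\alpha,A)>0$ with $\limsup_nP_n(s\sigma_\alpha)\le e^{-\kappa s^{2\alpha}}$ for every fixed $s>0$.
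\item[(d)] If $n^{1-2/\alpha}\ll\sigma\ll\sigma_\alpha$, then a unit leading eigenvector $\tilde x$ of $C$ satisfies $|z^*\tilde x|/\sqrt n\to0$ in probability.
\end{enumerate}
\end{theorem}

For example, when $\alpha=3$ the eigenvector has already failed just above $n^{1/3}$, whereas $P_n(sn^{2/5})\to\exp(-\frac34As^5)$.

Both theorems rest on one criterion. Given $\sigma=\sigma_n>0$, set
\[
\xi=\frac{\sigma\zeta}n,\qquad v=n\,\E\min(|\xi|^2,1),\qquad\Lambda(t)=n^2v\,\PP(|\xi|>t),\qquad\Lambda^*=\sup_{0<t\le1}t^5\Lambda(t).
\]
Let $\beta(R)=\sqrt{1-1/(4R^2)}$ for $R\ge\frac12$, and $\beta(R)=0$ otherwise.

\begin{theorem}[Tightness Criterion]\label{thm:criterion}
Suppose that, along a sequence $n\to\infty$,
\begin{equation}\label{eq:standing}
v\log n\le c^2\ \text{ for a constant }c\in(0,1),\qquad\Lambda^*=O(1).
\end{equation}
\begin{enumerate}
\item[(A)] If $\Lambda^*\to0$, then $P_n(\sigma)\to1$.
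\item[(B)] If $\E|\zeta|^2=1$ and $\lim_{T\to\infty}\limsup_n\Lambda(T)=0$, then
\[
P_n(\sigma)=\exp\Big(-\frac{n\sigma^2}{2\pi}\,\E\beta(|\xi|)\Big)+o(1).
\]
\end{enumerate}
\end{theorem}

\subsection{Steps}

The criterion is proved in three steps.
\begin{enumerate}
\item \textbf{Blocks.} The large errors form a matching. We optimize each matched pair exactly, given the field that the other items exert on it.
\item \textbf{Decoupling.} A Lipschitz version of this block update is a contraction. Hence the field on a pair is nearly independent of the phase of its own large error.
\item \textbf{Certification.} In case (B), an entry of $\sigma W/n$ of modulus $R$ breaks the dual certificate when its phase lies in an interval of length about $2v\beta(R)$. The number of such entries is asymptotically Poisson.
\end{enumerate}

\subsection{Instance-Level Verification}\label{sec:instances}

Two small instances show how tightness can fail, and both are used in the proof. For a field $h$ and a Hermitian matrix $Y$, the \emph{local problem} is to maximize
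\begin{equation}\label{eq:local}
f_h(y)=2\Re h^*y+y^*Yy\qquad\text{subject to }|y_k|=1 .
\end{equation}
Its relaxation is \eqref{eq:sdp} with cost $\left(\begin{smallmatrix}0&h^*\\h&Y\end{smallmatrix}\right)$. In both instances $h=\one$.

1) \textbf{One error.} Take two items with $Y_{12}=-R$ and $R\ge\frac12$. Then $f_h(y)=2R+R^{-1}-R|y_1+y_2-R^{-1}|^2$. The maximizers are given by $y_1=\bar y_2=\frac1{2R}\pm i\beta(R)$, so there are two when $R>\frac12$.

2) \textbf{Two adjacent errors.} Take items $0,1,2$ with $Y_{j0}=w_j$, where $w_{1}=\bar w_2=e^{3\pi i/4}$, and with $Y_{12}=0$ and zero diagonal. Maximizing over $y_1,y_2$ and using $\sqrt{2+2t}\le\sqrt2+t/\sqrt2$ gives
\[
f_h(y)\le2\Re y_0+2\sum_{j=1,2}\sqrt{2+2\Re(w_jy_0)}\le4\sqrt2 .
\]
Equality would require $\Re(w_1y_0)=\Re(w_2y_0)=0$, which is impossible. The relaxation attains $4\sqrt2$: take orthonormal $e,e'$, and assign $e$ to the field, $e'$ to item $0$, and $(e+w_je')/\sqrt2$ to item $j$. By continuity, the relaxation has a strictly larger value than the local problem for all nearby $(h,Y)$.

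\section{Proof of theorem}

\subsection{Analytical Framework}

Conjugation by $\diag(z)$ preserves the law of $W$, so we take $z=\one$. Put $N=\sigma W/n$. Let $x$ be a maximizer of the ranking problem, rotated so that $\mu_0=\frac1n\sum_kx_k\ge0$.

We write $\|\cdot\|$ for Euclidean and operator norms, and ``w.h.p.'' for probability tending to one. A quantity that is $o_P(1)$ is bounded w.h.p.\ by a deterministic null sequence, and we then write $o(1)$ for it. Subscripts that are sets denote subvectors and submatrices.

\subsubsection*{Dual Certificates}

We use strong duality for \eqref{eq:sdp}: for any Hermitian cost $Y$, the optimal value equals the minimum of $\Tr D$ over real diagonal $D\succeq Y$. If $yy^*$ is optimal, a minimizer satisfies $(D-Y)y=0$.

\begin{lemma}[Global Certificate]\label{lem:cert}
The vector $x$ maximizes $2\mu_0\Re\one^*y+y^*Ny$ over unit-modulus $y$, and $\mu_0\one+Nx=Dx$ for a real diagonal $D$. Let $H=D-N$. If $H\succ0$, the SDP is tight. If the SDP is tight, then $H\succeq0$.
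\end{lemma}
\begin{proof}
We have $\frac1n|\one^*y|^2\ge2\mu_0\Re\one^*y-n\mu_0^2$, with equality at $x$. This gives the first claim, and stationarity gives $D$. The matrix $D-C/n=H-\frac1n\one\one^*$ annihilates $x$. If $H\succ0$, its other $n-1$ eigenvalues are positive by interlacing, so $xx^*$ is the unique solution. If the SDP is tight, then $xx^*$ is optimal, and duality gives $D-C/n\succeq0$.
\end{proof}

A \emph{block} is either one item with $Y=0$, or a \emph{pair} with $Y=\left(\begin{smallmatrix}0&w\\\bar w&0\end{smallmatrix}\right)$ and $w=Re^{i\phi}$. For a pair, put $\omega(y)=\Im(\bar y_1e^{i\phi}y_2)$.

\begin{lemma}[Stability of a Block]\label{lem:block}
Let $y$ maximize \eqref{eq:local} on a block. There is a real diagonal $D$ such that $S=D-Y\succeq0$ and $Sy=h$. The gap $g(h)=\lambda_{\min}(S)$ does not depend on the choice of $y$, and $y$ is unique if $g(h)>0$. If $y'$ is a maximizer for $h'$, then
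\begin{equation}\label{eq:lip}
\big(g(h)+g(h')\big)\|y-y'\|\le2\|h-h'\| .
\end{equation}
For one item, $g(h)=|h|$. For a pair and any real $t$,
\begin{equation}\label{eq:area}
\omega\big((S-tI)y\big)=\det(S-tI)\,\omega(y),\qquad|\omega(h)|\le2(|h_1|+|h_2|)\,g(h).
\end{equation}
\end{lemma}
\begin{proof}
The relaxation has size at most three, and its extreme points have rank one. This is classical (see \cite{CV,Loe}). Indeed, if $X=FF^*$ and $F$ has $r\ge2$ independent columns, then $r^2>3$. So some Hermitian $Q\ne0$ has $\diag(FQF^*)=0$, and $F(I\pm tQ)F^*$ is feasible for small $t$. Thus $(1,y)$ solves the relaxation, and duality gives $S$.

For unit-modulus $y'$ we have $f_h(y)-f_h(y')=(y-y')^*S(y-y')$. So a positive gap forces uniqueness, and if there are several maximizers each has gap zero. Adding the same identity for $h'$ gives $(g(h)+g(h'))\|y-y'\|^2\le2\Re(h-h')^*(y-y')$, and hence \eqref{eq:lip}.

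In the coordinates $(y_1,e^{i\phi}y_2)$, the matrix $S-tI$ is real, which gives the identity in \eqref{eq:area}. From $Sy=h$ we get $D_{jj}\le|h_j|+R$ and $R|\omega(y)|=|\Im\bar y_jh_j|\le|h_j|$. Therefore
\[
|\omega(h)|\le g(h)\Tr(S)\,|\omega(y)|\le2(|h_1|+|h_2|)\,g(h).\qedhere
\]
\end{proof}

\subsubsection*{Decomposition of the Noise}

Assume \eqref{eq:standing}. Fix $0<\epsilon\le(1-c)/4$, and put $\delta=\epsilon/100$ and $u=(\log n)^{-2}$. Call an entry of $N$ \emph{small}, \emph{medium} or \emph{large} if its modulus lies in $[0,u]$, $(u,\delta]$ or $(\delta,\infty)$. Let $\Ns$ and $\Nm$ be the small and medium parts of $N$, and let $J=\Ns+\Nm$. Define
\[
V=\{\text{rows with a medium or large entry}\},\quad B=\{\text{rows with a large entry}\},\quad G=[n]\setminus B,
\]
and $\mathcal D=\{p\in\mathbb C^n:\|p\|_\infty\le1\}$.

\begin{lemma}[Noise Concentration]\label{lem:noise}
Under \eqref{eq:standing} there is a deterministic $\theta\to0$, with $\theta\ge n^{-1/5}$, such that w.h.p.\ every row has at most two entries that are not small, $|V|\le\sqrt n\log^8n$, and $\|\Ns\|\le\theta/2$. On this event, for large $n$,
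\[
\|\Nm\|\le2\delta,\qquad\|J\|\le3\delta,\qquad\sup_{p\in\mathcal D}\|Jp\|\le\theta\sqrt n,\qquad\|x-\one\|=o(\sqrt n).
\]
\end{lemma}
\begin{proof}
The number $q=n\PP(|\xi|>u)$ is at most $v/u^2$, and also at most $\Lambda^*u^{-5}/(nv)$. Multiplying gives $q=O(n^{-1/2}\log^7n)$. The first two claims follow from $nq^3\to0$ and $\E|V|\le nq$.

By \cite[Section 3]{BvH}, a real $n\times n$ matrix with independent, symmetrically distributed entries bounded by $u$, whose row and column variance sums are at most $v$, has expected norm $O(\sqrt v+u\sqrt{\log n})$. Applying this to the real and imaginary parts of the upper triangle of $\Ns$ gives $\E\|\Ns\|\to0$.

The absolute row sums of $\Nm$ are at most $2\delta$ and vanish outside $V$. This gives the three norm bounds. Finally, compare $x$ with the vector equal to $x$ on $V$ and to $1$ elsewhere. Medium and large entries contribute equally to both objectives, so $\mu_0^2\ge(1-2|V|/n)^2-\theta$. Now use $\|x-\one\|^2=2n(1-\mu_0)$.
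\end{proof}

From now until the final verification, assume in addition the hypothesis of (A) or of (B). In case (B), $v\sim\sigma^2/n$. Let $q_\delta=\PP(|\xi|>\delta)$. The two quantities $n^2vq_\delta$ and $nq_\delta/v$ are bounded. The first tends to zero in case (A). The second tends to zero in case (B), because $\E|\zeta|^2<\infty$. Their product $n^3q_\delta^2$ therefore tends to zero. So w.h.p.\ the large entries form a matching, and
\begin{equation}\label{eq:sizes}
|B|=o_P(\sqrt n),\quad|B|v=O_P(1);\qquad|B|v=o_P(1)\text{ in (A)};\qquad|B|=o_P(nv)\text{ in (B)}.
\end{equation}
We work on the event that they form a matching and $|B|\le\sqrt n$. The set $[n]$ then splits into blocks: the items of $G$, and the matched pairs $b$, with large entries $w_b=R_be^{i\phi_b}$. Given the large entries, the remaining entries above the diagonal are independent and rotation invariant, with variance at most $(1+o(1))v/n$.

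Let $\mathcal G$ be generated by $J$ and by the positions and moduli of the large entries. Given $\mathcal G$, the phases $\phi_b$ are independent and uniform. Put $\Gamma=J_{BG}J_{BG}^*$ and $\Gamma'=J_{BG}J_{BG}^{\mathsf T}$.

\begin{lemma}[Error Weights]\label{lem:weights}
There are $\mathcal G$-measurable numbers $(\rho_k)_{k\in B}$, constant on pairs and depending on $J$ only through its rows in $B$, such that $\sum_B\rho_k=o_P(1)$, $\rho_k\ge|B|/n$, $\pm J_{BB}\preceq\diag(\rho)$, and
\[
\sum_{l\in B}\big(|\Gamma_{kl}-v1_{k=l}|+|\Gamma'_{kl}|\big)\le\rho_k,\qquad\max_{E\subset G,\ |E|\le9\theta n}\|J_{kE}\|^2\le\rho_k .
\]
\end{lemma}
\begin{proof}
It suffices to meet each requirement with nonnegative weights of total $o_P(1)$, add these weights, and then sum within each pair. The requirement $\rho_k\ge|B|/n$ costs $|B|^2/n=o_P(1)$. For the others we take expectations given the large entries and use \eqref{eq:sizes}.

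Off the diagonal, $\Gamma_{kl}$ and $\Gamma'_{kl}$ have second moments $O(v^2/n)$. Their expected total is $O(|B|^2v/\sqrt n)=o_P(1)$. Each of $|\Gamma_{kk}-v|$, $|\Gamma'_{kk}|$ and $\max_E\|J_{kE}\|^2$ has expectation $O(v)$, which suffices in case (A). In case (B) these expectations are $o(v)$. Indeed, the variables $|nJ_{kl}/\sigma|^2$, $l\in G$, are uniformly integrable with mean $1+o(1)$, and $\E J_{kl}^2=0$. The $L^1$ law of large numbers handles the first two quantities, and uniform integrability with $\theta\to0$ handles the third.

By duality, for each sign there is a diagonal matrix dominating $\pm J_{BB}$ whose trace is the value of \eqref{eq:sdp} with that cost. Its entries are nonnegative because $J$ has zero diagonal. Grothendieck's inequality bounds this value by a constant times $\|J_{BB}\|_{\infty\to1}$. If $Y$ is a real $r\times r$ matrix with rows $Y_k$ and independent centered entries of variance at most $s^2$, then symmetrization and contraction, with independent signs $\varepsilon_k$, give the standard bound
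\[
\E\max_{y\in\{\pm1\}^r}\sum_k|Y_ky|\le sr^{3/2}+4\,\E\Big\|\sum_k\varepsilon_kY_k\Big\|_1\le5sr^{3/2}.
\]
Apply this to the real and imaginary parts of the upper triangle of $J_{BB}$. The expected trace is $O(\sqrt{|B|v}\,|B|/\sqrt n)=o_P(1)$.
\end{proof}

\subsection{Proof of Contractive Mapping Theorem}

Put $K=10^4/\epsilon$, and define
\[
\tau_k=\begin{cases}\epsilon,&k\in G,\\K(v+\rho_k),&k\in B,\end{cases}\qquad\|y\|_\tau^2=\sum_k\tau_k|y_k|^2,\qquad\|h\|_*^2=\sum_k\frac{|h_k|^2}{\tau_k}.
\]
Write $\tau_a$ for the common value on a block $a$, and $\tau(I)=\sum_{k\in I}\tau_k$. Then $\max_B\tau_k=o_P(1)$ and $\tau(B)=O_P(1)$. In case (A), $\tau(B)=o_P(1)$.

For $p\in\mathcal D$ define the field
\[
h(p)=\mu(p)\one+Jp,\qquad\mu(p)=1-\frac{\min(\|p_G-\one\|^2,\delta^2n)+\|p_B-\one\|^2}{2n}.
\]
On the event of Lemma~\ref{lem:noise}, $\mu(x)=\mu_0$. By Lemma~\ref{lem:cert}, each $x_a$ then maximizes its local problem with field $h_a(x)$. If $S_a$ is the corresponding matrix from Lemma~\ref{lem:block}, then
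\begin{equation}\label{eq:H}
H=\bigoplus_aS_a-J .
\end{equation}

By \eqref{eq:lip}, the maximizer on a block $a$ is a $1/\tau_a$-Lipschitz function of the field on the set $\{g_a\ge\tau_a\}$. Extend each of its at most four real coordinates $\varphi$ by McShane's formula $\inf_{h'}\{\varphi(h')+\|h-h'\|/\tau_a\}$, and project each complex coordinate onto the unit disc. This gives a $2/\tau_a$-Lipschitz map $\mathcal R_a$, defined for all fields, that equals the maximizer wherever $g_a\ge\tau_a$.

For a union of blocks $I$, let $\mathcal T^I(p)$ vanish on $I$ and equal $\mathcal R_a(h_a(p))$ on every other block $a$.

\begin{theorem}[Weighted Contractivity]\label{thm:contract}
On the event of Lemma~\ref{lem:noise}, all $p,p'\in\mathcal D$ satisfy
\begin{equation}\label{eq:contract}
\|h(p)-h(p')\|_*\le\tfrac18\|p-p'\|_\tau .
\end{equation}
Moreover $J\prec\diag(\tau)$, and each $\mathcal T^I$ is a $\frac14$-contraction of $(\mathcal D,\|\cdot\|_\tau)$. If
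$\|p_a-p'_a\|\le\frac2{\tau_a}\|h_a(p)-h_a(p')\|$ on every block outside $I$, then
\begin{equation}\label{eq:compare}
\|p-p'\|_\tau\le3\sqrt{\tau(I)},\qquad\|h_a(p)-h_a(p')\|\le\tfrac12\sqrt{\tau_a\tau(I)}\quad\text{for all blocks }a.
\end{equation}
\end{theorem}
\begin{proof}
\textbf{Step 1: The noise term.} Diagonal dominance gives $\Gamma\preceq\diag(v+\rho)$. Splitting $J$ according to $G$ and $B$, we obtain
\[
\|\diag(\tau)^{-1/2}J\diag(\tau)^{-1/2}\|\le3\delta/\epsilon+(\epsilon K)^{-1/2}+K^{-1}<\tfrac1{16}.
\]
\textbf{Step 2: The signal term.} Let $y=p-p'$. Since $\sum_B\tau_k^{-1}\le n/K$, we have $\|\one\|_*\le\sqrt{2n/\epsilon}$ and
\[
|\mu(p)-\mu(p')|\le\frac{\delta\|y_G\|}{\sqrt n}+\frac{2\|y_B\|_1}n\le\Big(\frac\delta{\sqrt\epsilon}+\frac2{\sqrt K}\Big)\frac{\|y\|_\tau}{\sqrt n}.
\]
The product of these two bounds is at most $\|y\|_\tau/16$. This proves \eqref{eq:contract}, and the contraction property follows.

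\noindent\textbf{Step 3: Comparison.} The last hypothesis gives $\|y\|_\tau\le\frac14\|y\|_\tau+2\sqrt{\tau(I)}$. Together with \eqref{eq:contract}, this yields \eqref{eq:compare}.
\end{proof}

\subsection{Decoupling via Auxiliary Problems}

Let $m^I$ be the limit of the iterates of $\mathcal T^I$ started at $0$, or $0$ if there is no limit. On the event of Lemma~\ref{lem:noise} it is the unique fixed point. Write $m=m^\emptyset$ and $m^k=m^{\{k\}}$. For a pair $b$, put $\hat h_b=h_b(m^b)$. By \eqref{eq:compare},
\begin{equation}\label{eq:loo}
|h_k(m)-h_k(m^k)|\le\epsilon/2\quad(k\in G),\qquad\|h_b(m)-\hat h_b\|\le\tau_b .
\end{equation}
For $k\in G\setminus I$ we have $\mathcal R_k(\mu(m^I))=1$, so $|m^I_k-1|\le\frac2\epsilon|(Jm^I)_k|$. Hence, uniformly when $I$ is empty, a block, or $B$,
\begin{equation}\label{eq:near}
\|m^I_G-\one\|=O(\theta\sqrt n),\qquad\mu(m^I)=1-O(\theta^2).
\end{equation}

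\begin{lemma}[Entrywise Control of the Fields]\label{lem:fields}
W.h.p., $\min_{k\in G}|h_k(m)|\ge2\epsilon$ and $\max_b\|\hat h_b-\one\|=o(1)$.
\end{lemma}
\begin{proof}
Condition on the large entries, and let $k\in G$. The weights $\tau$ do not involve $J_{GG}$, so $m^k$ is independent of $J_{kG}$. By rotation invariance, $\Re(\Ns_{kG}m^k_G)$ has conditional variance at most $(1+o(1))v/2$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP\big(\Re(\Ns_{kG}m^k_G)\le-(1-3\epsilon)\big)\le\exp\Big(-\frac{(1-3\epsilon)^2}{(1+o(1))v+u}\Big)\le n^{-(1-3\epsilon)^2/c^2+o(1)},
\end{equation}
which is $o(1/n)$. The sum $\sum_{l\in B}|\Ns_{kl}|$ has mean $O(\sqrt v)$, variance $O(v/\sqrt n)$ and terms at most $u$. By the same inequality it exceeds $\delta$ with probability $e^{-\Omega(\log^2n)}$. Medium entries contribute at most $2\delta$ to $h_k$. Thus w.h.p.\ $\Re h_k(m^k)\ge3\epsilon-3\delta-o(1)$ for all $k\in G$, and \eqref{eq:loo} gives the first claim.

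The vector $m^B$ is independent of $J_{BG}$. So for $k\in B$,
\[
\E|J_{kG}m^B_G|^4\lesssim v^2+n\,\E\big[|\xi|^4;|\xi|\le\delta\big].
\]
This is $O(v)$, and it is $o(v)$ in case (B) by dominated convergence. Summing over $B$ and using \eqref{eq:sizes} and \eqref{eq:near} gives $\max_b\|h_b(m^B)-\one\|=o_P(1)$. Finally, \eqref{eq:compare} gives $\|\hat h_b-h_b(m^B)\|\le\sqrt{\tau_b\tau(B)}$, which is $o_P(1)$ uniformly in $b$.
\end{proof}

Define
\[
\psi_b=\phi_b-\arg(\hat h_b)_1+\arg(\hat h_b)_2\pmod{2\pi},\qquad\psi_b\in[0,2\pi),
\]
with $\arg0=0$. The vector $m^b$ does not depend on $\phi_b$. Therefore \emph{$\psi_b$ is uniform given $\mathcal G$ and all the other phases}, and
\begin{equation}\label{eq:uniform}
\PP(|\sin\psi_b|\le t\mid\mathcal G)\le t .
\end{equation}
On the event of Lemma~\ref{lem:fields}, $\omega(\hat h_b)=(1+o(1))\sin\psi_b$. If $\|h-\hat h_b\|=o(1)$, then $|\omega(h)-\omega(\hat h_b)|\le2\|h-\hat h_b\|$, and \eqref{eq:area} gives
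\begin{equation}\label{eq:gap}
g_b(h)\ge\tfrac15|\sin\psi_b|-\|h-\hat h_b\| .
\end{equation}

\subsection{Uniqueness of Optimal Ranking}

Let $U_0$ be the union of the pairs with $|\sin\psi_b|\le10\tau_b$. By \eqref{eq:uniform}, $\E[|U_0|\mid\mathcal G]\le10\tau(B)$. By Lemma~\ref{lem:fields}, \eqref{eq:loo} and \eqref{eq:gap}, w.h.p.\ every block $a$ outside $U_0$ has $g_a(h_a(m))\ge\tau_a$. On such a block $m_a$ is the true maximizer for the field $h_a(m)$. Since $x_a$ is a maximizer for $h_a(x)$, inequality \eqref{eq:lip} verifies the hypothesis of \eqref{eq:compare}. Hence w.h.p.
\begin{equation}\label{eq:xm}
\|x-m\|_\tau\le3\sqrt{\tau(U_0)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(A)]
Here $\tau(B)=o_P(1)$, so w.h.p.\ $U_0=\emptyset$ and $x=m$. By \eqref{eq:H} and Theorem~\ref{thm:contract}, $H\succeq\diag(\tau)-J\succ0$. Lemma~\ref{lem:cert} completes the proof.
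\end{proof}

\subsection{The Critical Regime}

Assume (B). Choose a deterministic $L\to\infty$ so slowly that $L^4\sum_B\rho_k=o_P(1)$ and $L^2v\to0$. Call a pair \emph{regular} if $\rho_b\le vL^{-3}$. Let $U\supset U_0$ be the union of the pairs with $|\sin\psi_b|\le L\tau_b$.

By \eqref{eq:uniform}, $\E[|U|\mid\mathcal G]\le L\tau(B)$, and the conditional expected number of irregular pairs in $U$ is at most $2KL^4\sum_B\rho_k$. So w.h.p.\ $|U|\le L^2$ and every pair in $U$ is regular. Since $|U_0|=O_P(1)$, \eqref{eq:xm} gives
\begin{equation}\label{eq:xclose}
\|x-m\|_\tau=O_P(\sqrt v).
\end{equation}
The next lemma is deterministic on the intersection of the high-probability events obtained so far.

\begin{lemma}[Reaction of the Field]\label{lem:reaction}
Fix $M>0$. Let $U'$ be $U$, or $U$ together with one regular pair. Let $p,p'\in\mathcal D$ lie within $M\sqrt v$ of $m$ in $\|\cdot\|_\tau$. On each block $a$ outside $U'$, suppose that $p_a$ is either $\mathcal R_a(h_a(p))$ or a maximizer for $h_a(p)$, and likewise for $p'$. Then, uniformly over these choices and over pairs $b\subset U'$,
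\[
h_b(p)-h_b(p')=\tfrac v2(p_b-p'_b)+o(v).
\]
\end{lemma}
\begin{proof}
Put $y=p-p'$ and $\Delta=h(p)-h(p')$. Then $\|y\|_\tau$ and $\|\Delta\|_*$ are $O(\sqrt v)$, and $\|y_B\|=O(1)$.

\textbf{Step 1: Other pairs and the signal term.} By \eqref{eq:contract}, $\|h_a(p)-h_a(m)\|\le M\sqrt{v\tau_a}$. Hence $|h_k(p)|\ge\epsilon$ on $G$. By \eqref{eq:loo} and \eqref{eq:gap}, also $g_b(h_b(p))\ge L\tau_b/6$ for pairs outside $U$. The same holds for $p'$. So outside $U'$ both vectors consist of maximizers, and \eqref{eq:lip} gives
\[
\|J_{G,B\setminus U'}\,y_{B\setminus U'}\|\le\|y_{B\setminus U'}\|_\tau\le6\|\Delta\|_*/L=o(\sqrt v).
\]
The bounds \eqref{eq:near} extend to $p$ and $p'$. Since $|B|=o(nv)$,
\[
|\mu(p)-\mu(p')|\lesssim\theta\|y_G\|/\sqrt n+\sqrt{|B|}\,\|y_B\|/n=o(\sqrt{v/n}).
\]
This is also $o(v)$, because $B\ne\emptyset$ forces $nv\ge1$. It follows that
\begin{equation}\label{eq:DeltaG}
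\Delta_G=J_{GU'}y_{U'}+\Nm_{GG}y_G+o(\sqrt v).
\end{equation}

\textbf{Step 2: Exceptional items.} Let $E$ consist of the $k\in G$ that lie in $V$ or satisfy $\max(|h_k(p)-1|,|h_k(p')-1|)>\sqrt\theta$. Both fields are within $2\theta\sqrt n$ of $\one$, so $|E|\le9\theta n$. By Lemma~\ref{lem:weights} and regularity,
\begin{equation}\label{eq:E}
\|J_{EU'}\|^2\le(L^2+2)vL^{-3}=o(v).
\end{equation}
The matrix $\Nm_{GG}$ is supported on $E\times E$. By \eqref{eq:lip} and \eqref{eq:DeltaG}, $\epsilon\|y_E\|\le\|\Delta_E\|\le2\delta\|y_E\|+o(\sqrt v)$. Thus $\|y_E\|=o(\sqrt v)$.

\textbf{Step 3: Linearization.} The derivative of $h\mapsto h/|h|$ at $1$ is $i\Im$. So $y_k=i\Im\Delta_k+O(\sqrt\theta|\Delta_k|)$ on $G\setminus E$. With Step 2, this gives $y_G=i\Im(J_{GU'}y_{U'})+o(\sqrt v)$. For $b\subset U'$ we have $\|J_{bG}\|=O(\sqrt v)$, and therefore
\[
J_{bG}y_G=\tfrac12\Gamma_{bU'}y_{U'}-\tfrac12\Gamma'_{bU'}\bar y_{U'}+o(v)=\tfrac v2y_b+o(v).
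\]
Finally, $\pm J_{BB}\preceq\diag(\rho)$ gives $\|J_{bB}y_B\|\le\sqrt{\rho_b}\,\|y\|_\tau=o(v)$. Adding the three contributions to $\Delta_b$ proves the lemma.
\end{proof}

By \eqref{eq:xclose}, the vector $x$ is admissible in this lemma outside an event whose probability is small when $M$ is large. So we may apply the lemma and its proof to $x$, with errors $o_P$. Write $g_b=g_b(h_b(x))$.

\begin{lemma}[Reduction of the Certificate]\label{lem:schur}
Fix $\eta>0$. W.h.p.\ the following holds. If $g_b\ge(1+\eta)v$ for all $b\subset U$, the SDP is tight. If $g_b\le(1-\eta)v$ for some $b\subset U$, it is not.
\end{lemma}
\begin{proof}
Use Steps 1 and 2 above with $p=p'=x$ and $U'=U$. By \eqref{eq:H}, $H_{GG}=\diag(|h_k(x)|)-J_{GG}\succeq(\epsilon-3\delta)I$. On vectors supported in $G\setminus E$, the map $H_{GG}-I$ has norm $o(1)$, and hence so does $H_{GG}^{-1}-I$. With \eqref{eq:E}, this gives $H_{GG}^{-1}J_{GU}=J_{GU}+o(\sqrt v)$.

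The Schur complement of $H_{GG}$ in $H$ is $\bigoplus_bS_b-Q$, where $Q=J_{BB}+J_{BG}H_{GG}^{-1}J_{GB}$. By Lemma~\ref{lem:weights},
\[
\|\diag(\tau)^{-1/2}Q\diag(\tau)^{-1/2}\|\le1,\qquad Q_{UU}=vI+o(v).
\]
Outside $U$ we have $S_b\succeq(L\tau_b/6)I$. So the part indexed by $B\setminus U$ is positive definite, and eliminating it changes the part indexed by $U$ by at most $\max_U\tau_k/(L/6-1)=o(v)$ in norm. The final Schur complement is $\bigoplus_{b\subset U}(S_b-vI)+o(v)$. Apply Lemma~\ref{lem:cert}.
\end{proof}

Call a pair \emph{critical} if $|\psi_b-\pi|<v\beta(R_b)$, and let $Z$ be the number of critical pairs. Every critical pair lies in $U$.

\begin{lemma}[Characterization of Failure]\label{lem:Z}
W.h.p., the SDP is tight if and only if $Z=0$.
\end{lemma}
\begin{proof}
For $b\subset U$, the vector $m^b$ is admissible in Lemma~\ref{lem:reaction} by \eqref{eq:compare}. Applying that lemma to $x$ and $m^b$, and using $S_bx_b=h_b(x)$, gives
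\begin{equation}\label{eq:onsager}
(S_b-\tfrac v2I)x_b=\hat h_b+o(v).
\end{equation}
In particular $\|h_b(x)-\hat h_b\|\le v$. By \eqref{eq:gap}, a pair in $U$ with $|\sin\psi_b|>15v$ has $g_b>2v$, and it is not critical. So only pairs with $|\sin\psi_b|\le15v$ matter.

Fix a large $T$ and a small $\eta>0$. By the uniformity of $\psi_b$, outside an event of probability $O(\Lambda(T)+\eta)$ all these pairs satisfy
\begin{equation}\label{eq:margin}
R_b\le T,\qquad\big||\psi_b-\pi|-v\beta(R_b)\big|>3\eta v .
\end{equation}
For such pairs we claim two implications.
\begin{enumerate}
\item[(1)] If $g_b=o(1)$, then $\psi_b=\pi+o(1)$ and $\lambda_{\max}(S_b)|\omega(x_b)|=2\beta(R_b)+o(1)$.
\item[(2)] If $\psi_b=\pi+o(1)$ and $\beta(R_b)\ge3\eta$, then $g_b=o(1)$.
\end{enumerate}
Since $h_b(x)\to\one$ and $\psi_b-\phi_b\to0$ modulo $2\pi$, it is enough to check them at subsequential limits $(w,y,S)$ of the bounded triples $(w_b,x_b,S_b)$. Such a limit has $S\succeq0$ and $Sy=\one$. Put $R=|w|$. If $S$ is singular, its range is spanned by $\one$. Then $w=-R$, $S=R\one\one^*$ and $y_1+y_2=1/R$. So $R\ge\frac12$, $|\omega(y)|=\beta(R)/R$ and $\lambda_{\max}(S)=2R$, which proves (1). In (2) the limit is the first instance of Section~\ref{sec:instances} with $R>\frac12$. It has two maximizers, so $S$ is singular.

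By (1), \eqref{eq:onsager} and the identity in \eqref{eq:area}, whenever $g_b=o(1)$ we have
\begin{equation}\label{eq:window}
|\psi_b-\pi|=\big(2\beta(R_b)+o(1)\big)\,|g_b-v/2|+o(v).
\end{equation}
If $g_b\le(1+\eta)v$, then $|g_b-v/2|\le(\frac12+\eta)v$ because $g_b\ge0$. So \eqref{eq:window} and \eqref{eq:margin} show that $b$ is critical. Conversely, if $b$ is critical, then \eqref{eq:margin} gives $|\psi_b-\pi|<(\beta(R_b)-3\eta)v$. Thus (2) applies, and \eqref{eq:window} gives $g_b\le(1-\eta)v$. Apply Lemma~\ref{lem:schur}, and let $n\to\infty$, then $T\to\infty$ and $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(B)]
Given $\mathcal G$, the pair $b$ is critical with probability $\lambda_b=v\beta(R_b)/\pi$. The sum $\lambda=\sum_b\lambda_b=\frac v\pi\sum_{k<l}\beta(|N_{kl}|)$ has variance $O(v)$ and bounded mean $\frac{n\sigma^2}{2\pi}\E\beta(|\xi|)+o(1)$. By Lemma~\ref{lem:Z}, it remains to show that $\PP(Z=0\mid\mathcal G)-e^{-\lambda}=o_P(1)$.

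We use the Chen--Stein coupling method. For $\lambda>0$ there is a function $f$ with $|f|\le1$ and $\lambda f(j+1)-jf(j)=1_{j=0}-e^{-\lambda}$ for all $j\ge0$ \cite[Lemma 1.1.1]{BHJ}. For $\lambda_b>0$, resample $\phi_b$ alone so that $\psi_b$ is uniform on its critical interval. Let $Z_b$ count the critical pairs other than $b$ afterwards. The event that $b$ is critical is independent of the other phases, so the new phases have the original law conditioned on this event. Hence $\E[Zf(Z)\mid\mathcal G]=\sum_b\lambda_b\E[f(Z_b+1)\mid\mathcal G]$, and
\begin{equation}\label{eq:stein}
\big|\PP(Z=0\mid\mathcal G)-e^{-\lambda}\big|\le2\,\E\Big[\sum_b\lambda_b1_{Z_b\ne Z}\,\Big|\,\mathcal G\Big].
\end{equation}

W.h.p.\ the pairs that are irregular or lie in $U$ have total weight $\sum\lambda_b\le L^3\sum_B\rho_k+L^2v=o(1)$. Let $b$ be regular and outside $U$. For another pair $a$, let $\tilde m^a$ be the value of $m^a$ after resampling $\phi_b$. By \eqref{eq:compare} with $I=b$, and since $\tau_b\le2\tau_a$, the field $\hat h_a$ moves by at most $\tau_a$. So $\psi_a$ moves by $O(\tau_a)$, and a pair outside $U$ stays noncritical.

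If $a\subset U$, then $m^a$ and $\tilde m^a$ are within $3\sqrt{\tau(a\cup b)}=O(\sqrt v)$ of $m$, and both vanish on $a$. Lemma~\ref{lem:reaction} with $U'=U\cup b$ shows that $\psi_a$ moves by $o(v)$, uniformly in $a$ and $b$. Since $|B|v=O_P(1)$, w.h.p.\ no $\psi_a$ is that close to an endpoint of its critical interval. Thus w.h.p.\ $Z_b=Z$ for all regular $b$ outside $U$.

The sum in \eqref{eq:stein} therefore tends to zero in probability. It is at most $\lambda$, which is bounded in $L^2$, so its expectation tends to zero.
\end{proof}

\subsection{Final Verification of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i) implies (iii).} Take any sequence $\sigma\le c_0\sqrt{n/\log n}$ with $c_0<1$. Then $v\le\sigma^2/n\le c_0^2/\log n$. Since $\Lambda^*$ increases with $\sigma$, we may bound it at $\sigma=c_0\sqrt{n/\log n}$. There $r=n/\sigma$ satisfies $n^2v\lesssim r^4/\log^3r$. Write $\PP(|\zeta|>t)=e(t)t^{-4}\log^3(t+2)$, where $e$ is bounded and tends to zero at infinity. Then $\Lambda^*\lesssim\sup_{t\le1}t\,e(tr)\to0$, and Theorem~\ref{thm:criterion}(A) applies. Clearly (iii) implies (ii).

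\textbf{(ii) implies (i).} Let $F(t)=\PP(|\zeta|\ge t)$. If (i) fails, there are $a_0>0$ and $r_j\to\infty$ with $F(r_j)\ge a_0r_j^{-4}\log^3r_j$. We move to scales at which the tail is regular, in the manner of P\'olya peaks. Let $t_j$ maximize
\[
F(t)\min\{(t/r_j)^5,\ t/r_j\}\qquad\text{over }t>0 .
\]
The maximum is attained because this function is upper semicontinuous and tends to zero at $0$ and $\infty$. Maximality gives
\begin{equation}\label{eq:peak}
F(tt_j)\le F(t_j)\max(t^{-5},t^{-1})\qquad(t>0).
\end{equation}
If $t_j\le r_j$, then $t_j^5F(t_j)\ge r_j^5F(r_j)$. If $t_j\ge r_j$, then $t_jF(t_j)\ge r_jF(r_j)$. In both cases $t_j\to\infty$ and $F(t_j)\ge a_0t_j^{-4}\log^3t_j$ for large $j$.

For a constant $\gamma>0$, put $n=\lfloor(\gamma t_j^2/F(t_j))^{1/3}\rfloor$ and $\sigma=n/t_j$. Then $n\to\infty$ and $n\sigma^2F(t_j)\to\gamma$. For large $j$,
\[
\frac{\sigma^2}n=\frac n{t_j^2}\le\frac{(\gamma/a_0)^{1/3}}{\log t_j}\le\frac{2(\gamma/a_0)^{1/3}}{\log n}.
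\]
Given $c_0>0$, choose $\gamma$ so small that $\sigma\le\min(c_0,\frac12)\sqrt{n/\log n}$. By \eqref{eq:peak}, $\Lambda(t)\le\gamma\max(t^{-5},t^{-1})$, so Theorem~\ref{thm:criterion}(B) applies. Since $\E\beta(|\xi|)\ge\beta(1)F(t_j)$, along this sequence $\limsup P_n(\sigma)\le e^{-\gamma\beta(1)/(2\pi)}<1$. Hence (ii) fails.
\end{proof}

For Gaussian noise, with probability $1-O(n^{-2})$ all entries are small and $\|W\|\le3\sqrt n$. Then $B=\emptyset$, and the only other probabilistic step in the proof of (A) is the union bound over \eqref{eq:bern}. It costs $O(n^{-2})$ if $c_0<1/\sqrt3$ and $\epsilon$ is small enough. This proves the remark after Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:power}]
\textbf{Part (a).} We have $\PP(|\xi|>t)\lesssim(\sigma/n)^\alpha t^{-\alpha}$ for all $t>0$. Put $\alpha'=\min(\alpha,2)$. Then
\[
v\lesssim n(\sigma/n)^{\alpha'},\qquad\Lambda(t)\lesssim n^3(\sigma/n)^{\alpha+\alpha'}t^{-\alpha},
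\]
with an extra factor $\log(n/\sigma)$ in both bounds when $\alpha=2$. So \eqref{eq:standing} holds for $\sigma=O(\sigma_\alpha)$, and $\Lambda^*\to0$ for $\sigma=o(\sigma_\alpha)$.

\textbf{Part (b).} The same bounds verify hypothesis (B). Since $\beta$ is bounded and increasing and vanishes below $\frac12$,
\[
\E\beta(|\xi|)\sim A\Big(\frac\sigma n\Big)^\alpha\int_{1/2}^\infty\frac{\alpha\beta(R)}{R^{\alpha+1}}\,dR
=A\Big(\frac{2\sigma}n\Big)^\alpha\frac{\sqrt\pi\,\Gamma(1+\frac\alpha2)}{2\,\Gamma(\frac{3+\alpha}2)} .
\]
Now use $n\sigma^2(\sigma/n)^\alpha=s^{\alpha+2}$.

\textbf{Part (c).} Here $\PP(|\xi|>t)\sim As^\alpha n^{-3/2}t^{-\alpha}$ and $v=O(n^{-1/2})$. Lemma~\ref{lem:noise} applies, since it needs only \eqref{eq:standing}. For $k\notin V$, the entry $x_k$ is a maximizer for the field $\mu_0+(\Ns x)_k$. So \eqref{eq:lip} gives $|x_k-1|\le3|(\Ns x)_k|$, and
\[
\|x-\one\|\le2\sqrt{|V|}+3\|\Ns\one\|+3\theta\|x-\one\| .
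\]
As $\E\|\Ns\one\|^2\le nv$, w.h.p.\ $\|x-\one\|\le n^{1/4}\log^5n$.

Let $\Omega$ be a fixed small annular sector around $e^{3\pi i/4}$. Then $\PP(\xi\in\Omega)\sim\sqrt\kappa\,s^\alpha n^{-3/2}$ for some $\kappa>0$. The entries in $\Omega\cup\bar\Omega$ form an Erd\H os--R\'enyi graph. Its two-edge paths are w.h.p.\ vertex-disjoint, and their number is asymptotically Poisson with mean $2\kappa s^{2\alpha}$, by the Poisson limit theorem for strictly balanced subgraphs \cite[Theorem 3.19]{JLR}. Call such a path \emph{obstructing} if one of its two leaf-to-center entries lies in $\Omega$ and the other in $\bar\Omega$. Disjoint paths are obstructing independently with probability $\frac12$. So an obstructing path exists with probability $1-e^{-\kappa s^{2\alpha}}+o(1)$.

Condition on a given path being obstructing, and put $t_n=n^{-1/(2\alpha)}\log n$. The other entries in its three rows keep their original law. We have $n\PP(|\xi|>t_n)=o(1)$ and $n\E[|\xi|^2;|\xi|\le t_n]=o(t_n^2)$. So w.h.p., in each of the three rows, these entries have Euclidean norm at most $t_n$ and a sum of modulus at most $t_n$. The expected number of obstructing paths is bounded, so w.h.p.\ this holds for all of them.

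Let $I$ be the vertex set of an obstructing path, and freeze $x$ outside $I$. What remains is a local problem with matrix $C_{II}/n=N_{II}+o(1)$, whose leaf-to-leaf entry is $o(1)$. Its field at $k\in I$ is
\[
\sum_{l\notin I}\Big(\frac1n+N_{kl}\Big)x_l=\mu_0+O\big(n^{-1}+t_n+t_n\|x-\one\|\big)=1+o(1),
\]
because $1/(2\alpha)>1/4$. By the second instance of Section~\ref{sec:instances}, its relaxation has a strictly larger value. Take optimal vectors for that relaxation, with $e$ the vector of the field, and assign $x_le$ to each $l\notin I$. This gives a feasible point of \eqref{eq:sdp} that is strictly better than $xx^*$. So the SDP is not tight.

\textbf{Part (d).} If $\sigma\gg n^{1-2/\alpha}$, then $\max_{k,l}|N_{kl}|\to\infty$ in probability. By restriction to a $2\times2$ principal submatrix, so does the top eigenvalue of $C/n$. By Lemma~\ref{lem:noise}, the rows of $C/n$ outside $V$ form a matrix of norm at most $2$. The eigenvalue equation then gives $\|\tilde x_{[n]\setminus V}\|=o_P(1)$. Hence $|\one^*\tilde x|\le\sqrt{|V|}+o_P(\sqrt n)=o_P(\sqrt n)$.
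\end{proof}

\section{Conclusion}

For rotation-invariant noise of unit variance, the $\sqrt{n/\log n}$ guarantee for the SyncRank SDP holds exactly when the tail is $o(t^{-4}\log^3t)$. For power laws of index below four, the SDP stays tight well beyond the breakdown of the spectral method. When $2<\alpha<4$, tightness is lost through a single large error with a critical phase. When $\alpha<2$, two adjacent large errors suffice.

Several questions are not settled here. We have not shown that the constant $1$ in Theorem~\ref{thm:main} is optimal, and at $\alpha=2$ we prove only the sufficient condition. Our failure results locate the first loss of tightness, at $\sigma=s\sigma_\alpha$ with $s$ fixed, and do not cover all larger $\sigma$. It would also be useful to treat large errors whose phases are not uniform, and incomplete comparison graphs.

\end{document}
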